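# Agent-Level Differential Privacy in Distributed Online Optimization Over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents minimizes a sum of arbitrary convex costs online while an eavesdropper reads every message. Existing private algorithms protect a single cost function at level $\varepsilon$, which gives only the level $\varepsilon T$ for all $T$ cost functions of an agent. We determine how small this agent-level budget $\Gamma$ can be, up to logarithmic factors, when the dimension and the network size are fixed. For strongly convex costs with condition number $\kappa\in[1,\infty]$, the budget needed for logarithmic expected regret is $\widetilde\Theta(\min\{\kappa,\sqrt T\})$. For convex costs, the budget needed for square-root expected regret is $\widetilde\Theta(\sqrt T)$. Below these thresholds, and down to polylogarithmic budgets, the optimal regrets are $\widetilde\Theta(T/\Gamma^2)$ and $\widetilde\Theta(T/\Gamma)$. Our algorithms also protect each single cost function at any prescribed level, and our lower bounds hold for arbitrary interactive protocols.**

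***Index Terms*—Distributed online optimization, agent-level differential privacy, expected regret, lower bounds, time-varying directed networks.**

## I. Introduction

Sensors, devices and institutions often need a decision that is good for the sum of their costs, although each knows only its own. In the online version of this problem, each of $n$ agents receives a new convex cost on $\mathbb R^d$ in each of $T$ rounds. The benchmark regret rates are $O(\sqrt T)$ for convex costs and $O(\log T)$ for strongly convex costs [2].

The messages used for coordination can reveal the costs. Zhu, Xu, Guan and Wu [1] addressed this with differential privacy [3] over time-varying directed networks. Their main results state regret bounds of order $\varepsilon^{-2}\log T$ and $\varepsilon^{-2}\sqrt T$, with privacy loss $k\varepsilon$ when $k$ cost functions are changed. Related guarantees appear in [4] and, for stochastic data, in [5].

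An agent owns $T$ cost functions, so the guarantee of [1] for the agent as a whole is $\Gamma=\varepsilon T$. The strongest results we know for arbitrary costs also protect a single cost function, and they assume a trusted curator. In fixed dimension, Smith and Thakurta [6] obtain regret $\widetilde O(1/\varepsilon)$ for strongly convex costs, and Asi et al. [7] obtain $\widetilde O(\sqrt T+1/\varepsilon)$ for convex costs. With $\varepsilon=\Gamma/T$, both privacy terms become $\widetilde O(T/\Gamma)$. This route needs a nearly linear budget for logarithmic regret, and it does not protect messages. Local privacy for all the data of a user has been studied for independent samples [8].

We study agent-level privacy directly. Our contributions are the following, with $n$ and $d$ fixed.

- For smooth strongly convex costs, we keep the level $\varepsilon$ for single costs and the $O(\log T)$ regret of [1], while reducing the agent-level budget from $\varepsilon T$ to $O(\kappa\log^4T)$.
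- Without smoothness, we attain regret $O(\log T)$ or $O(\sqrt T)$ with budget $\widetilde O(\sqrt T)$. Smaller budgets give regret $\widetilde O(T/\Gamma^2)$ or $\widetilde O(T/\Gamma)$, respectively.
- We prove lower bounds that match these results up to logarithmic factors, including the transition at $\Gamma\approx\kappa$.

The algorithms update rarely and recover the resulting loss, in expectation, by betting on a randomly chosen time interval. The principle that gains from randomly timed bets can pay for infrequent updates appears, in a different form, in [7]. The rates $T/S$ and $T/S^2$ are known for a single learner with $S$ switches [9]. Lower bounds on switches or communication rounds [9], [10] do not bound the privacy budget, since a protocol may speak in every round and reveal almost nothing each time. The bounds of [10] also treat communication times as fixed, whereas ours are random.

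We borrow several tools. Polynomially decaying noise with logarithmic privacy loss is used in [11]. Interleaving copies to absorb a delay is due to [12]. Exponential weights on a surrogate adapted to the current distribution is familiar from convex bandits [13]. Our lower bound combines the link between privacy and information cost [14] with the cut-and-paste argument of [15].

Sections II and III give preliminaries and background. Section IV describes the algorithms, Section V states the results, and Section VI proves them. Section VII concludes.

## II. Preliminaries

Throughout, $n,T\ge2$ and $\Lambda=\log_2(2T)$. A tilde hides powers of $\Lambda$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|a\|_A^2=a^{\mathsf T}Aa$, and $x_+=\max\{x,0\}$. The standard basis is $e_1,\dots,e_d$.

*Convex Functions:* A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex, and $\beta$-smooth if its gradient is $\beta$-Lipschitz. We allow $\mu=0$, and $\beta=\infty$ means that no smoothness is required. For $\mu>0$ we put $\kappa=\beta/\mu$. For an individual cost, $\nabla f$ is the subgradient of least norm. For a sum of costs, it is the sum of these subgradients.

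*Graph Theory:* In round $t$, messages travel along the edges of a directed graph $\mathcal G(t)$. The sequence has *flooding time* at most $D$ if any message that is relayed by all its holders reaches every agent within $D$ rounds. If every $\mathcal G(t)$ is strongly connected, as in [1], the set of holders grows in each round, so $D=n-1$ suffices.

*Log-Concave Distributions:* We use two classical facts. First, if $\Phi$ is $\rho$-strongly convex, then the density proportional to $e^{-\Phi/w}$ on a convex body has covariance matrix of norm at most $w/\rho$ [16].

Second, every real log-concave $X$ satisfies $(\mathbb E|X|^p)^{1/p}\le Cp\,\mathbb E|X|$ for $p\ge1$, with $C$ absolute [17]. If $X$ has mean zero, then $\mathbb EX_+=\mathbb E|X|/2$. Taking $p=2$, and then expanding the exponential, gives absolute constants $\lambda\in(0,1]$ and $C_1\ge1$ such that every centered log-concave $X$ with standard deviation $\varsigma$ satisfies

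$$\mathbb EX_+\ge5\lambda\varsigma,\qquad\text{and}\qquad \mathbb E[X^2e^{2|X|}]\le C_1\varsigma^2\ \text{ if }\varsigma\le\lambda. \tag{1}$$

We set $C_2=8C_1/\lambda$.

## III. Backgrounds: Distributed Online Optimization and Differential Privacy

### A. Distributed Online Optimization

In round $t$, agent $i$ chooses $x_i(t)\in\mathbb R^d$, learns its cost $f_i^t$, and communicates. Let $K$ be a convex body of diameter $R$ containing the origin. The expected regret of agent $j$ is

$$\overline{\mathcal R}_j(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^nf_i^t(x_j(t))-\min_{u\in K}\sum_{t=1}^T\sum_{i=1}^nf_i^t(u). \tag{2}$$

This is the criterion of [1] whenever $K$ contains an unconstrained minimizer.

### B. Differential Privacy

Agents may use public coins and mutually independent private coins. The *transcript* $\Pi$ consists of the public coins, all messages and all decisions.

**Definition 1 (Adjacency).** Two arrays of costs are *record-adjacent* if they differ in one function $f_i^t$. They are *agent-adjacent* if they differ only in the functions $f_i^1,\dots,f_i^T$ of one agent.

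**Definition 2 (Privacy).** An algorithm is *$\Gamma$-agent-private* if $\mathbb P[\Pi\in\Upsilon]\le e^\Gamma\,\mathbb P[\Pi'\in\Upsilon]$ for every event $\Upsilon$ and the transcripts $\Pi,\Pi'$ of any agent-adjacent arrays. It is *$\varepsilon$-record-private* if the same holds with $e^\varepsilon$ for record-adjacent arrays.

In particular, $\Gamma$ bounds the information, in nats, that the transcript carries about an agent's whole stream given the other streams.

## IV. Problem Formulation and Algorithm Description

We seek small regret under both privacy requirements.

**Assumption 1.** The costs are fixed in advance. Each is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and its subgradients at points of $K$ have norm at most $L$. Moreover, $\mu R\le L$.

We bound subgradients only on $K$, because no strongly convex function has bounded subgradients on all of $\mathbb R^d$. The other conditions imply $\mu R\le2L$, so the last one costs at most a factor of two in $L$. Independent, bounded, zero-mean errors added to the subgradients of each cost can be absorbed by adding a linear term to that cost.

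**Assumption 2.** The graph sequence is fixed in advance and has flooding time at most $D$. Agents have identifiers and know the problem parameters.

There are two update rules. Rule G uses gradient steps and requires $\beta<\infty$. Rule W uses exponential weights and requires no smoothness. Put $m=2$ for Rule G and $m=2d+2$ for Rule W. All agents always make the same decision.

*Slots.* Cut time into slots of $B\ge D$ rounds. Run one copy of the procedure below on the odd slots and an independent copy on the even slots. A report issued at the end of a slot reaches everyone before the next slot of the same copy.

Fix one copy and number its slots $s=1,2,\dots$. Only the first $S=\lceil T/(2B)\rceil$ can meet the horizon. Define

$$F_s=\frac1{nB}\sum_{t\in\text{slot }s}\sum_{i=1}^nf_i^t .$$

*Queries.* A query is an interval $J$ of slots together with a point $y\in K$. At the end of $J$, each agent $i$ floods the report

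$$\sum_{s\in J}\ \sum_{t\in\text{slot }s}\nabla f_i^t(y)+\xi, \tag{3}$$

where $\xi$ is fresh private noise with density proportional to $(1+\|\xi\|/\tau)^{-(2d+2)}$, and $\tau=4(d+1)mL/\varepsilon$. The *answer* is the sum of the $n$ reports divided by $nB$. It estimates $\sum_{s\in J}\nabla F_s(y)$. Under Rule W, the answer is also projected onto the centered ball of radius $L|J|$.

*Blocks.* Block $b$ starts at slot $s_b$ and contains $H_b=2^{h_b}$ slots, where $s_1=1$ and $s_{b+1}=s_b+H_b$. The exponent $h_b$ is the largest integer $h\ge0$ that satisfies $2^h\le s_b$ and the condition of the rule in use. The rule also supplies a center $c_b\in K$ and a positive definite matrix $A_b$.

*Spot checks.* Drop the index $b$. If $h=0$, play $c$. Otherwise, use fresh public coins to draw $k$ uniformly from $\{0,\dots,h-1\}$, and then to draw one of the dyadic subintervals of length $2^{k+1}$ uniformly. Let $I$ and $I'$ be its left and right halves. Query $(I,c)$, obtaining $\widehat G(I)$. Play $c+v$ during $I'$ and $c$ in the rest of the block, where

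$$v=-\frac{\alpha_k}{\pi_k}A\,\widehat G(I),\qquad \pi_k=\frac{2^{k+1}}{hH},\qquad \alpha_k=2-\frac{k+1}h. \tag{4}$$

Here $\pi_k$ is the probability of drawing the pair $(I,I')$, and $1\le\alpha_k<2$.

*Rule G (parameter $\rho\ge0$).* The block condition is

$$2\beta h^22^h\le\rho+\mu s_b. \tag{5}$$

Put $\eta_b=1/(\rho+\mu(s_{b+1}-1))$, let $A_b$ be $\eta_b$ times the identity, and start from $c_1=0$. Query the whole block at $c_b$, obtaining $\widehat G_b$, and set

$$c_{b+1}=\operatorname{Proj}_K(c_b-\eta_b\widehat G_b).$$

*Rule W (parameters $\rho,w>0$ with $w\rho\ge C_2^2dL^2$).* Put $\rho_b=\rho+\mu(s_b-1)/4$. The block condition is

$$C_2\sqrt d\,L\,(h+1)2^h\le\sqrt{w\rho_b}. \tag{6}$$

Start from $\Phi_1(y)=\rho\|y\|^2/2$. Let $c_b$ and $\Sigma_b$ be the mean and covariance of the density $p_b\propto e^{-\Phi_b/w}$ on $K$, and put $A_b=8C_1\Sigma_b/w$. Query the whole block at the $2d+1$ points

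$$y_0=c_b,\qquad y_{\pm l}=c_b\pm\lambda\Sigma_b^{1/2}e_l\quad(1\le l\le d).$$

These lie in $K$, since (1) gives $\max_{y\in K}\langle a,y-c_b\rangle\ge5\lambda\|a\|_{\Sigma_b}$ for every $a$.

Let $\widehat G_l$ be the answers. Choose the first $l^*\in\{-d,\dots,d\}$ that maximizes $\|\widehat G_l-\widehat G_0\|_{\Sigma_b}$, and put $a_b=\widehat G_{l^*}-\widehat G_0$. Set $\Phi_{b+1}=\Phi_b+\ell_b$, where

$$\ell_b(y)=\langle\widehat G_0,y-c_b\rangle+\tfrac12\langle a_b,y-y_{l^*}\rangle_++\tfrac{\mu H_b}8\|y-c_b\|^2. \tag{7}$$

The slot lengths for the two rules are

$$B_G=\max\Big\{D,\Big\lceil\frac{8(d+1)}{\varepsilon\sqrt n}\Big\rceil\Big\},\qquad B_W=\max\Big\{D,\Big\lceil\frac{8(d+1)^2(d\Lambda)^{3/2}}{\varepsilon\sqrt n}\Big\rceil\Big\}. \tag{8}$$

Rule G may play outside $K$, as the unconstrained problem of [1] permits. Rule W always plays in $K$.

## V. Main Results

In Theorems 1–3, Assumptions 1 and 2 hold, $0<\varepsilon\le T$, and $T\ge B$. The regret bounds hold for every agent $j$, and the hidden constants are absolute. Let $b^*$ be the number of blocks with $s_b\le S$. It does not depend on the costs or the coins.

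**Theorem 1 (Privacy).** Each rule is $\varepsilon$-record-private and $\Gamma$-agent-private with $\Gamma=8(d+1)m\Lambda b^*$.

**Theorem 2 (Logarithmic regret).** Let $\mu>0$.

(a) If $\beta<\infty$, Rule G with $\rho=0$ satisfies

$$\overline{\mathcal R}_j(T)\le\frac{4nB_GL^2\Lambda}\mu,\qquad\Gamma\le64(d+1)\kappa\Lambda^4.$$

(b) For any $\beta\le\infty$ and $\theta\ge1$, Rule W with $\rho=C_2^2d^2\mu$ and $w=\theta L^2/(d\mu)$ satisfies

$$\overline{\mathcal R}_j(T)=O\Big(\frac{nB_WL^2}\mu(\theta\Lambda+d^2)\Big),\qquad\Gamma=O\Big(d^2\Lambda^2+d^3\Lambda^2\sqrt{\frac T{\theta B_W}}\Big).$$

**Theorem 3 (Square-root regret).** Let $\mu=0$.

(a) If $0<\beta<\infty$, Rule G with $\rho=2L\sqrt S/R$ satisfies

$$\overline{\mathcal R}_j(T)\le6nLR\sqrt{B_GT},\qquad\Gamma=O\Big(d\Lambda^2+d\Lambda^3\frac{\beta R}L\sqrt{\frac T{B_G}}\Big).$$

(b) For any $\beta\le\infty$ and $\theta\ge1$, Rule W with $\rho=(\theta\sqrt S+C_2d\sqrt\Lambda)L/R$ and $w=\rho R^2/(d\Lambda)$ satisfies

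$$\overline{\mathcal R}_j(T)=O\big(nLR(\theta\sqrt{B_WT}+B_Wd\sqrt\Lambda)\big),\qquad\Gamma=O\Big(d^2\Lambda^2+\frac{d^3\Lambda^{5/2}}\theta\sqrt{\frac T{B_W}}\Big).$$

For the lower bounds, let $K$ be the centered ball of radius $L/(4\mu)$ if $\mu>0$, and of radius $R/2$ if $\mu=0$.

**Theorem 4 (Lower bounds).** There is an absolute constant $c>0$ with the following property. Take any $\Gamma$-agent-private algorithm, any graph sequence and any agent $j$. In (b)–(d), suppose that $1\le\Gamma\le T/513$. Each statement below holds for some costs satisfying Assumption 1.

(a) If $\mu>0$, then $\overline{\mathcal R}_j(T)\ge L^2Te^{-2\Gamma/d}/(64n\mu)$.

(b) If $\mu>0$ and $\Gamma\le(\kappa-1)/64$, then $\overline{\mathcal R}_j(T)\ge cL^2T/(n\mu\Gamma^2)$.

(c) If $\mu=0$ and $\beta\ge L/R$, then $\overline{\mathcal R}_j(T)\ge cLRT/\Gamma$.

(d) If $\mu>0$, then for every $\kappa\ge1$ the realized regret is at least $cL^2T/(n\mu\Gamma^2)$ with probability at least $7/16$.

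Let $\mathcal R^*(\Gamma)$ be the infimum of the worst-case expected regret over all $\Gamma$-agent-private algorithms.

**Corollary 1 (Optimal budgets).** Fix $n,d,D,L,\mu$ and $K$ as in Theorem 4. There is a constant $C$, independent of $\beta$, such that the following holds for large $T$.

(i) Let $\mu>0$. Then $\mathcal R^*(\Gamma)=O(\log T)$ if $\Gamma\ge C\min\{\kappa\Lambda^4,\sqrt T\Lambda^2\}$, and only if $\Gamma=\Omega(\log T+\min\{\kappa,\sqrt{T/\log T}\})$. Moreover,

$$\mathcal R^*(\Gamma)=\widetilde\Theta(T/\Gamma^2)\quad\text{for}\quad C\Lambda^2\le\Gamma\le\min\{(\kappa-1)/64,\sqrt T\}.$$

(ii) Let $\mu=0$ and $\beta\ge L/R$. Then $\mathcal R^*(\Gamma)=O(\sqrt T)$ if $\Gamma\ge C\sqrt T\Lambda^{5/2}$, and only if $\Gamma=\Omega(\sqrt T)$. Moreover,

$$\mathcal R^*(\Gamma)=\widetilde\Theta(T/\Gamma)\quad\text{for}\quad C\Lambda^2\le\Gamma\le\sqrt T.$$

Theorem 4(a) shows that a bounded budget forces linear regret. Theorem 4(d) shows that the expectation in Theorem 2(a) cannot be replaced by a high-probability bound.

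There are three qualifications to the comparison with [1]. First, our agents relay identified reports and know $n$ and $D$, whereas [1] asks only for out-degrees. Second, for fixed $\varepsilon$, Rule G keeps the regret orders of [1], but Rule W pays extra logarithmic factors through $B_W$. Third, Rule W uses $2d+1$ subgradients per round and exact moments of $p_b$, and we make no claim about its running time.

## VI. Performance Analysis

### A. Privacy Analysis

**Lemma 1.** The noise in (3) satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=\tau^2$. Translating its density by a vector $z$ changes the log-density by at most $(2d+2)\ln(1+\|z\|/\tau)$.

*Proof:* The variable $\|\xi\|/\tau$ has density proportional to $r^{d-1}(1+r)^{-(2d+2)}$. Its second moment is the ratio of beta functions $\mathrm B(d+2,d)/\mathrm B(d,d+2)=1$. The mean of $\xi$ vanishes by symmetry. The last claim follows from

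$$1+\|\xi+z\|/\tau\le(1+\|\xi\|/\tau)(1+\|z\|/\tau).\qquad\blacksquare$$

*Proof of Theorem 1:* Condition on the public coins. Decisions, relayed messages and queries are functions of earlier reports. The joint density of the reports is therefore a product of translated noise densities. At any fixed sequence of reports, changing the costs of agent $i$ alters only the factors belonging to that agent.

A single cost enters at most $m$ reports and moves each by at most $2L$. By Lemma 1, the log-likelihood ratio is at most $m(2d+2)\cdot2L/\tau=\varepsilon$.

Over both copies, an agent issues at most $2mb^*$ reports. Changing all its costs moves each report by at most $2LT$. Since $\ln(1+2LT/\tau)\le\ln(1+T^2)\le2\Lambda$, the log-likelihood ratio is at most $8(d+1)m\Lambda b^*$. ∎

### B. Expected Regret Analysis

Let $u$ attain the minimum in (2). Complete the last block of each copy by assigning the cost $\frac\mu2\|x-u\|^2$ to all agents after round $T$. These costs satisfy Assumption 1 and can only increase the regret against $u$.

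For one copy, with decisions $x_s$, define

$$\mathcal Q=\mathbb E\sum_{s<s_{b^*+1}}\big(F_s(x_s)-F_s(u)\big).$$

A bound on $\mathcal Q$ for both copies, multiplied by $2nB$, bounds $\overline{\mathcal R}_j(T)$. Since $T\ge B$, we also have $S\le T/B$.

All sums over $b$ below run to $b^*$. Because $H_b\le s_b\le S$,

$$\sum_bH_b\le2S,\qquad\sum_b\frac{H_b}{s_b}\le\Lambda,\qquad\sum_b\frac{H_b}{\sqrt{s_b}}\le4\sqrt S. \tag{9}$$

The last two bounds telescope, using $H_b/s_b\le\log_2(s_{b+1}/s_b)$ and $H_b/\sqrt{s_b}\le(1+\sqrt2)(\sqrt{s_{b+1}}-\sqrt{s_b})$.

If $2H_b\le s_b$, then $h_b+2\le\Lambda$, and $h_b+1$ violates (5) or (6). Hence Rules G and W respectively satisfy

$$H_b\ge\min\Big\{\frac{s_b}2,\frac{\rho+\mu s_b}{4\beta\Lambda^2}\Big\},\qquad H_b\ge\min\Big\{\frac{s_b}2,\frac{\sqrt{w\rho_b}}{2C_2\sqrt dL\Lambda}\Big\}. \tag{10}$$

Before projection, the error of an answer has mean zero and mean square $\nu^2=\tau^2/(nB^2)$. Projection cannot increase its norm. By (8), $\nu\le L$ for Rule G and $\nu\le L/(d\Lambda)^{3/2}$ for Rule W.

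Now fix a block and drop its index. Let $\mathbb E_b$ denote expectation given the earlier blocks. Let $F$ be the sum of the $F_s$ in the block, and put

$$G(J)=\sum_{s\in J}\nabla F_s(c),\qquad G=\nabla F(c),\qquad V_k=\sum_{J\text{ dyadic},\ |J|=2^k}\|G(J)\|_A^2.$$

These quantities are fixed under $\mathbb E_b$, because the costs are chosen in advance. Let $v^\circ$ be the vector (4) with $G(I)$ in place of $\widehat G(I)$. When $h=0$, terms involving a spot check or a sum over $k<h$ are zero.

The next lemma shows that a spot check earns back the loss $\frac12\|G\|_A^2$ caused by updating only once per block.

**Lemma 2.** We have

$$\mathbb E_b\langle G(I'),v^\circ\rangle\le-\tfrac12\|G\|_A^2+\|A\|HL^2-\frac1{2h}\sum_{k<h}V_k. \tag{11}$$

*Proof:* Note that $V_0\le\|A\|HL^2$ and $V_h=\|G\|_A^2$. This settles the case $h=0$.

Let $h\ge1$. Summing $2\langle G(I'),AG(I)\rangle$ over the pairs at level $k$ gives $V_{k+1}-V_k$. Each such pair is drawn with probability $\pi_k$, so the left side of (11) equals

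$$-\frac12\sum_{k<h}\alpha_k(V_{k+1}-V_k)=-\frac12V_h+V_0-\frac1{2h}\sum_{k<h}V_k.$$

The equality uses $\alpha_0=2-1/h$, $\alpha_{h-1}=1$ and $\alpha_{k-1}-\alpha_k=1/h$. ∎

Under smoothness, the last term of (11) pays for the curvature met during the spot check.

**Lemma 3.** Rule G satisfies $\mathcal Q\le\rho R^2/2+2L^2\sum_b\eta_bH_b$.

*Proof:* Smoothness gives, in each block,

$$\sum_sF_s(x_s)\le F(c)+\langle G(I'),v\rangle+\tfrac\beta2|I'|\,\|v\|^2.$$

The answer is unbiased, so (11) also holds for $v$. There are $H-1$ possible pairs, and $2^k/\pi_k=hH/2$. Thus, for $h\ge1$,

$$\tfrac\beta2\,\mathbb E_b\big[|I'|\,\|v\|^2\big]\le\beta hH\eta\Big(\sum_{k<h}V_k+\eta H\nu^2\Big)\le\frac1{2h}\Big(\sum_{k<h}V_k+\eta H\nu^2\Big).$$

The second inequality uses (5) and $\eta_b\le1/(\rho+\mu s_b)$. Consequently, for all $h\ge0$,

$$\mathbb E_b\sum_sF_s(x_s)\le F(c)-\tfrac\eta2\|G\|^2+\eta H(L^2+\nu^2/2). \tag{12}$$

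Put $d_b=\|c_b-u\|^2$. Strong convexity and the nonexpansiveness of projection give

$$F(c)-F(u)\le\langle G,c-u\rangle-\frac{\mu H}2d_b\le\frac{d_b-\mathbb E_bd_{b+1}}{2\eta}+\frac\eta2(\|G\|^2+\nu^2)-\frac{\mu H}2d_b.$$

Add this to (12). The terms in $\|G\|^2$ cancel. The quantity $1/\eta_b-\mu H_b$ equals $1/\eta_{b-1}$ for $b\ge2$ and $\rho$ for $b=1$, so the expected distance terms telescope to at most $\rho R^2/2$. Finally, use $\nu\le L$. ∎

Without smoothness, the middle term of (7) pays for the curvature instead.

Under Rule W, $\Phi_b$ is $\rho_b$-strongly convex. Hence $\|\Sigma_b\|\le\sigma_b^2$, where $\sigma_b=\sqrt{w/\rho_b}$. Let $G_l=\nabla F(y_l)$, so that $G_0=G$, and let $Z_b=\max_l\|\widehat G_l-G_l\|$. Then

$$\mathbb E_bZ_b^2\le(2d+1)\nu^2\le\frac{3L^2}{d^2\Lambda^3}. \tag{13}$$

**Lemma 4.** Rule W satisfies

$$\mathcal Q\le\frac{\rho R^2}2+3LR+wd\Lambda+\sum_b\frac{16C_1L^2H_b}{\rho_b}+\sum_b\mathbb E\,W_b,$$

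where $W_b=4\sigma_bZ_b+2Z_b\|u-c_b\|-\frac{\mu H_b}8\|u-c_b\|^2$.

*Proof:* In a fixed block, condition (6) reads

$$(h+1)HL\sigma\le\frac{\lambda w}{8C_1\sqrt d}. \tag{14}$$

Define the nonnegative convex function $\Delta(y)=F(y)-F(c)-\langle G,y-c\rangle$.

*Step 1: the cost of the decisions.* Since $\|\widehat G(I)\|\le L2^k$, equations (4) and (14) give

$$\|\Sigma^{-1/2}v\|\le8C_1hHL\sigma/w\le\lambda/\sqrt d.$$

The $\ell_1$ norm of $\Sigma^{-1/2}v$ is therefore at most $\lambda$, so $c+v$ lies in the convex hull of the points $y_l$. For each $l$,

$$\Delta(y_l)\le\langle G_l-G,y_l-c\rangle\le\lambda\|G_l-G\|_\Sigma\le\lambda\|a\|_\Sigma+2\sigma Z.$$

Every slot contributes a nonnegative term to $\Delta$, so the slots of $I'$ contribute at most $\Delta(c+v)$. By convexity,

$$\sum_sF_s(x_s)\le F(c)+\langle G(I'),v\rangle+\lambda\|a\|_\Sigma+2\sigma Z. \tag{15}$$

Summing over the $H/2^{k+1}$ pairs at each level shows that

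$$|\mathbb E_b\langle G(I'),v-v^\circ\rangle|\le hHL\|A\|\nu\le\|A\|HL^2.$$

Since $\|A\|\le8C_1/\rho_b$, Lemma 2 yields

$$\mathbb E_b\langle G(I'),v\rangle\le-\tfrac12\|G\|_A^2+16C_1L^2H/\rho_b. \tag{16}$$

*Step 2: the surrogate at the comparator.* We have $G_{l^*}-G\in\partial\Delta(y_{l^*})$ and $\Delta\ge0$. Therefore

$$\Delta(u)\ge\langle G_{l^*}-G,u-y_{l^*}\rangle_+ .$$

Also $\Delta(u)\ge\frac{\mu H}2\|u-c\|^2$. Average these two bounds, and use $\|a-(G_{l^*}-G)\|\le2Z$ and $\|y_{l^*}-c\|\le\sigma$. This gives

$$\ell(u)\le F(u)-F(c)+2Z\|u-c\|+\sigma Z-\tfrac{\mu H}8\|u-c\|^2. \tag{17}$$

*Step 3: the change of potential.* Fix the answers, draw $Y\sim p_b$, and define

$$M=-w\ln\mathbb E_Ye^{-\ell(Y)/w},\qquad X=\langle\widehat G_0,Y-c\rangle/w,\qquad X'=\langle a,Y-c\rangle/w.$$

Both $X$ and $X'$ are centered and log-concave. By (14), their standard deviations are at most $2HL\sigma/w\le\lambda/(4C_1)$.

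With $z=X+X'_+/2$, we have $\ell(Y)\ge wz-\lambda\|a\|_\Sigma/2$ and

$$e^{-z}\le1-z+\tfrac12z^2e^{|z|}\le1-z+2X^2e^{2|X|}+2X'^2e^{2|X'|}.$$

Using (1) and $\ln x\le x-1$, we obtain

$$M\ge2\lambda\|a\|_\Sigma-\frac{2C_1}w\big(\|a\|_\Sigma^2+\|\widehat G_0\|_\Sigma^2\big).$$

Here $2C_1\|a\|_\Sigma/w\le\lambda$, and $\|\widehat G_0\|_\Sigma^2\le\|G\|_\Sigma^2+2HL\sigma^2Z$. Applying (14) again gives

$$M\ge\lambda\|a\|_\Sigma-\tfrac12\|G\|_A^2-\sigma Z. \tag{18}$$

*Step 4: summation.* Combining (15)–(18) gives

$$\mathbb E_b\Big[\sum_sF_s(x_s)-F(u)\Big]\le\mathbb E_b[M_b-\ell_b(u)+W_b]+16C_1L^2H_b/\rho_b.$$

The quantities $M_b$ telescope:

$$\sum_bM_b=-w\ln\frac{\int_Ke^{-\Phi_{b^*+1}/w}}{\int_Ke^{-\Phi_1/w}}.$$

The denominator is at most $\operatorname{vol}K$. Restrict the numerator to $(1-\delta)u+\delta K$ with $\delta=1/(2S)$, a set of volume $\delta^d\operatorname{vol}K$. Each $\ell_b$ is $3LH_b$-Lipschitz on $K$, so on this set

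$$\Phi_{b^*+1}\le\rho R^2/2+3LR+\sum_b\ell_b(u).$$

Hence $\sum_b(M_b-\ell_b(u))\le\rho R^2/2+3LR+wd\ln(2S)$. Since $\ln(2S)\le\Lambda$, the lemma follows. ∎

*Proof of Theorem 2:* (a) We have $\eta_b\le1/(\mu s_b)$, so Lemma 3 and (9) give $\mathcal Q\le2L^2\Lambda/\mu$. By (10), $H_b/s_b\ge1/(4\kappa\Lambda^2)$. Then (9) gives $b^*\le4\kappa\Lambda^3$, and Theorem 1 gives the budget.

(b) The parameters satisfy $w\rho\ge C_2^2dL^2$ and $\rho_b\ge\mu s_b/4$. With $q=4C_2d\Lambda$, inequality (10) gives $H_b\ge\min\{s_b/2,\sqrt{\theta s_b}/q\}$. Therefore

$$b^*\le\sum_b\Big(\frac{2H_b}{s_b}+\frac{qH_b}{\sqrt{\theta s_b}}\Big)\le2\Lambda+4q\sqrt{S/\theta},$$

and Theorem 1 gives the budget.

The same bound on $H_b$ implies $H_b\ge\sqrt{s_b}/q$. Thus $1/\sqrt{s_b}\le qH_b/s_b$ and $1/H_b\le q^2H_b/s_b$. Maximizing $W_b$ over $\|u-c_b\|$ gives

$$W_b\le4\sigma_bZ_b+\frac{8Z_b^2}{\mu H_b},\qquad\text{where}\quad\sigma_b\le\frac{2L}\mu\sqrt{\frac\theta{ds_b}}.$$

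By (13), $\mathbb EW_b=O(\sqrt\theta L^2H_b/(\mu s_b))$. Lemma 4, (9) and $R\le L/\mu$ now give $\mathcal Q=O((\theta\Lambda+d^2)L^2/\mu)$. ∎

*Proof of Theorem 3:* (a) Lemma 3 gives $\mathcal Q\le\rho R^2/2+4L^2S/\rho=3LR\sqrt S$. By (9) and (10), $b^*\le2\Lambda+8\beta\Lambda^2S/\rho$. Apply Theorem 1.

(b) Here $\sqrt{w\rho}=\rho R/\sqrt{d\Lambda}\ge C_2\sqrt dL$, so the parameters are admissible. By (9) and (10),

$$b^*\le2\Lambda+4C_2d\Lambda^{3/2}\sqrt S/\theta,$$

which gives the budget. Since $\sigma_b\le R$, inequality (13) yields

$$\sum_b\mathbb EW_b\le\frac{12LR\,b^*}{d\Lambda^{3/2}}=O(LR\sqrt S).$$

The remaining terms in Lemma 4 total $O(LR(\theta\sqrt S+d\sqrt\Lambda))$. ∎

### C. Lower Bound Analysis

We give two agents costs whose linear terms cancel. A small budget leaves a time segment in which the network cannot tell which way to move if the cancellation fails.

Let $1\le\Gamma\le T/513$ and $N=\lceil512\Gamma\rceil\le513\Gamma$. Form $N$ consecutive segments of $U=\lfloor T/N\rfloor\ge T/(2N)$ rounds each. Writing $x^1$ for the first coordinate, consider the costs

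$$f_i^t(x)=\tfrac\mu2\|x\|^2+\psi(x^1)+\tfrac L4z_i^tx^1,\qquad z_i^t\in\{-1,0,1\}. \tag{19}$$

The function $\psi$ is either identically zero, or it is the even convex function that vanishes on $[-r,r]$ and has derivative $\min\{(\beta-\mu)(y-r),L/2\}$ at $y>r$. In both cases Assumption 1 holds. The signs $z_i^t$ are constant on each segment, and they vanish for $i\ge3$ and for $t>NU$.

**Lemma 5.** For any $\Gamma$-agent-private algorithm, there are a segment $k$ and a choice of opposite signs for agents 1 and 2 on each earlier segment with the following property. Give both agents the same uniform sign $z\in\{-1,1\}$ on segment $k$. Let $\Pi_k$ be the transcript up to the end of that segment, and put $\omega=\mathbb E[z\mid\Pi_k]$. Then

$$\mathbb E\omega^2\le8\Gamma/N\le1/64.$$

*Proof:* First give agents 1 and 2 the signs $\zeta_k$ and $-\zeta_k$ on each segment $k$, where the $\zeta_k$ are independent and uniform. Any two such arrays differ in two agents, so their transcripts have likelihood ratio at most $e^{2\Gamma}$. Hence the mutual information satisfies $\mathrm I(\zeta;\Pi)\le2\Gamma$.

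By the chain rule and data processing, there are a segment $k$ and a fixed value of $(\zeta_1,\dots,\zeta_{k-1})$ given which $\mathrm I(\zeta_k;\Pi_k)\le2\Gamma/N$. The law of $\Pi_k$ does not depend on later costs.

With this prefix fixed, let $p_{ab}$ be the density of $\Pi_k$ when the two agents have signs $a$ and $b$ on segment $k$. Apart from the public coins, each item of the transcript is produced by one agent from its own costs, its own coins and the earlier transcript. The private coins are independent, so these densities factor as $p_{ab}=\varphi_a\varphi'_b$ with respect to a common measure. This is the rectangle property of protocols [15], and it gives

$$p_{++}p_{--}=p_{+-}p_{-+}. \tag{20}$$

For densities $p$ and $q$, put

$$\chi(p,q)=\frac12\int\frac{(p-q)^2}{p+q},\qquad\mathcal H(p,q)=1-\int\sqrt{pq}.$$

Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$, we have $\mathcal H\le\chi\le2\mathcal H$. If a uniform sign selects $p$ or $q$, then $\chi(p,q)$ is the second moment of its posterior mean. By Pinsker's inequality, this is at most twice the mutual information. Using (20),

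$$\mathbb E\omega^2=\chi(p_{++},p_{--})\le2\mathcal H(p_{++},p_{--})=2\mathcal H(p_{+-},p_{-+})\le2\chi(p_{+-},p_{-+})\le\frac{8\Gamma}N.\qquad\blacksquare$$

*Proof of Theorem 4:* (a) Put $r_0=L/(2n\mu)$. For $\|u\|\le r_0$, give agent 1 the cost $\frac\mu2\|x\|^2-n\mu\langle u,x\rangle$ in every round, and give all other agents $\frac\mu2\|x\|^2$. These arrays satisfy Assumption 1 and are pairwise agent-adjacent, and $u\in K$.

The realized regret is at least $\frac{n\mu T}2\|\bar x-u\|^2$, where $\bar x$ is the average decision of agent $j$. Suppose the expected regret is less than $n\mu Tr_1^2/4$ for every $u$, where $r_1=r_0e^{-\Gamma/d}/2$. Markov's inequality and privacy then give

$$\mathbb P_0[\|\bar x-u\|\le r_1]>e^{-\Gamma}/2\quad\text{for every }u,$$

where $\mathbb P_0$ refers to the array with $u=0$. Averaging over uniform $u$ gives $(r_1/r_0)^d>e^{-\Gamma}/2$, which is false. Finally, $n\mu Tr_1^2/4$ is the claimed bound.

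For the other parts, use the random array of Lemma 5, with all signs zero after segment $k$. It suffices to prove each claim on average over $z$. If $re_1\in K$, the comparator $-zre_1$ has total cost

$$n\mu Tr^2/2-LUr/2. \tag{21}$$

The network cost is nonnegative outside segment $k$. Within that segment it is at least $n\psi(x^1)+\frac L2zx^1$, and the decisions are determined by $\Pi_k$.

In (b) and (c), take the nonzero choice of $\psi$. For $|\omega|\le1$ and every $y$,

$$n\psi(y)+\frac L2\omega y\ge-\frac L2|\omega|r-\frac{L^2\omega^2}{8n(\beta-\mu)}.$$

Indeed, the minimum occurs where $|\psi'|=L|\omega|/(2n)$, which is below the cap $L/2$. The last term is zero if $\beta=\infty$. Conditioning on $\Pi_k$ and applying Lemma 5, we find that the expected total cost of the decisions of agent $j$ is at least

$$-U\Big(\frac{Lr}{16}+\frac{L^2\Gamma}{n(\beta-\mu)N}\Big). \tag{22}$$

(b) Choose $r=LU/(2n\mu T)$. Then $L/(4n\mu N)\le r\le L/(4\mu)$, and (21) equals $-LUr/4$. Since $\Gamma\le(\kappa-1)/64$, the second term in parentheses in (22) is at most $L^2/(64n\mu N)\le Lr/16$. The expected regret is therefore at least

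$$\frac{LUr}8\ge\frac{L^2T}{64n\mu N^2}.$$

(c) Choose $r=R/2$. The second term in parentheses in (22) is at most $LR/(512n)\le Lr/16$. By (21), the expected regret is at least $3LUr/8\ge3LRT/(32N)$.

(d) Take $\psi=0$, and choose $r$ as in (b). The total cost is at least $\frac L2z\sum_tx_j^1(t)$, with the sum taken over segment $k$. The sum is determined by $\Pi_k$, so this bound is nonnegative with probability at least $(1-\mathbb E|\omega|)/2\ge7/16$. On that event the regret is at least $LUr/4\ge L^2T/(32n\mu N^2)$.

Since $N\le513\Gamma$, parts (b)–(d) follow. ∎

*Proof of Corollary 1:* Take $\varepsilon=T$, so that $B_G=B_W=D$ for large $T$. For (i), use Theorem 2(a), or Theorem 2(b) with $\theta=\max\{1,C'T\Lambda^4/\Gamma^2\}$. For (ii), use Theorem 3(b) with $\theta=\max\{1,C'\sqrt T\Lambda^{5/2}/\Gamma\}$. Here $C'$ is a sufficiently large constant. The lower bounds follow from Theorem 4(a)–(c), since a $\Gamma$-agent-private algorithm is also private for every larger budget. ∎

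## VII. Conclusion

We have determined, up to logarithmic factors, how much an agent must reveal about its whole cost sequence for a network with public messages to reach the benchmark regret rates. The answer is $\min\{\kappa,\sqrt T\}$ for strongly convex costs and $\sqrt T$ for convex costs, compared with the linear budget supplied by [1]. Our upper and lower bounds do not match in their dependence on $n$ and $d$ or in the powers of $\log T$. It also remains open whether these budgets can be attained by agents that know only their out-degrees.
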